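\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill\rule{2.3mm}{2.3mm}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{{\cal H}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cK}{{\cal K}}
\newcommand{\co}{{\rm co}\,}

\title{Necessary optimality conditions for optimal control problems with
mixed constraints and a Lipschitz Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} In this paper we consider optimal control problems with nonsmooth
mixed state and control constraints and an arbitrary closed endpoint set. The usual
constraint qualifications, including the weak basic constraint qualification with
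calmness, make the velocity set pseudo-Lipschitz in the state. We show that for a strong
local minimum, with bounded feasible controls and integrably bounded data, an absolutely
continuous adjoint arc exists as soon as the maximized Hamiltonian is Lipschitz in the
state with an integrable constant. The velocity sets need not be convex, or even lower
semicontinuous at the optimal velocity. In the normal case the Euler inclusion holds at
the optimal control. In the abnormal case it holds for a convex combination of controls
reproducing the optimal velocity, and an example shows that this restriction cannot be
removed. Calmness is used only to express the inclusion through multipliers. A stratified
form of the result covers $W^{1,1}$ local minima and contains, for bounded optimal
controls, the theorem of Li and Ye under the weak basic constraint qualification.

\vspace{4pt}{\bf Key Words.} optimal control, mixed constraint, maximized Hamiltonian,
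nonconvex differential inclusion, Euler inclusion, exact penalty.

\vspace{4pt}{\bf AMS subject classification: 49K15, 49K21, 49J53}

\section{Introduction.}

When the state and the control are constrained jointly, the adjoint variable of the
maximum principle may jump unless some regularity is assumed. Clarke \cite{c05} obtained
an absolutely continuous adjoint for pseudo-Lipschitz differential inclusions (see also
\cite{bbv}), and Clarke and de Pinho \cite{cp} deduced a theory of mixed constraints under
a bounded slope condition. For the constraint $\Phi(x,u)\in\Omega$, Li and Ye
\cite[Theorem 4.2]{ly} replaced the Mangasarian--Fromovitz condition by the weak basic
constraint qualification (WBCQ) and calmness, both imposed on a tube around the optimal
process.

Later work has gone in several directions. Implicit systems are treated under the same
qualification in \cite{ly2}. Ioffe \cite{ioffe} localized the Lipschitz type hypotheses
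to neighborhoods of the optimal velocity and of the velocities compared with it. For
smooth constraints, weak maximum principles hold under a constant rank condition
\cite{andreani} or an asymptotic regularity condition \cite{mo}. A multiplier rule under
convexity and interiority assumptions is given in \cite{clp}. Without regularity one has
local principles whose multipliers are measures or charges; see \cite{do}, and \cite{bc}
for conditions that eliminate the charge of a single smooth inequality.

The main purpose of this paper is to show that regularity is needed only for the
maximized Hamiltonian
$$H(t,x,p,\lambda):=\sup\{\langle p,\phi(t,x,u)\rangle-\lambda F(t,x,u):
u \mbox{ feasible at }(t,x)\},\qquad \lambda\ge0,$$
where $\phi$ is the dynamics and $F$ the running cost. The pseudo-Lipschitz hypothesis
of \cite[Theorem 4.1]{ly} asks that, when the state is moved, a feasible control can be
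replaced by one that is almost as good for all $(p,\lambda)$ at once. We allow the
replacement to depend on $(p,\lambda)$. For a strong local minimum with bounded controls,
this means just that $H$ is Lipschitz in $x$. Branches of feasible controls may then fold
or disappear, including the one that carries the optimal control. In the autonomous case
it suffices to check the WBCQ and calmness on a compact set containing one maximizer for
each $(x,p,\lambda)$, and the WBCQ may fail along the whole optimal process. We also show
that no weaker assumption on a continuous Hamiltonian gives uniformly Lipschitz adjoint
arcs.

Another question is at which control the Euler inclusion holds, since $H$ does not see
the optimal control $u_*$. We prove that it holds at $u_*$ in the normal case. In the
abnormal case it holds for a convex combination of controls with the optimal mean
velocity, and so at $u_*$ whenever this combination is unique. Example \ref{excounter}
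shows that the distinction is unavoidable even when the velocity set is a Lipschitz
singleton. In particular \cite[Theorem 4.1]{ly}, which makes no such distinction, needs
to be corrected. (We use the numbering of the arXiv version of \cite{ly}.)

Lipschitz conditions on $H$ are classical for problems that are convex in the velocity
\cite[Chapters 3 and 4]{c83}. For nonconvex inclusions that are themselves Lipschitz,
conditions involving the convex hull appear in \cite{c05,vinter,zhu}. When only the convex
hull is Lipschitz, density theorems for extremal solutions \cite{dbp} permit relaxation,
but the approximating trajectories need not satisfy the endpoint constraints. Our proof
uses Clarke's idea of decoupling the state from its copy in the dynamics \cite{c93},
together with linear perturbations in the manner of Stegall \cite{stegall}, which serve a
related purpose in \cite{c05,vinter}. The key step is that a Lipschitz Hamiltonian forces
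the minimizers of the decoupled problem to be true processes.

The rest of the paper is arranged as follows. Section 2 collects the tools. Section 3
contains the main theorem, for an abstract mixed constraint. Section 4 treats geometric
constraints and recovers the theorem of Li and Ye. Section 5 gives bounded multipliers for
equalities and inequalities, with examples, and Section 6 concludes.

\section{Preliminaries and preliminary results}

We write $\bar B(x,r)$ for a closed ball, $\bar B$ for the closed unit ball, $d_E$ for the
distance to $E$, and $a^+=\max\{a,0\}$. The limiting and Clarke normal cones are $N^L$,
$N^C$, and the corresponding subdifferentials are $\partial^L$, $\partial^C$; see
\cite{c13,rw} for their calculus. An arc is an absolutely continuous function on
$[t_0,t_1]$, and integrals without limits are taken over this interval.

Let $\Phi:\R^n\times\R^m\to\R^d$ be locally Lipschitz, let $U$, $\Omega$ be closed, and put
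\begin{equation}\label{M}
M(y):=\{(x,u):u\in U,\ \Phi(x,u)+y\in\Omega\},\qquad S:=M(0).
\end{equation}
The map $M$ is {\em calm} at $(0,\bar x,\bar u)$, where $(\bar x,\bar u)\in S$, if
$d_S\le\mu\, d_\Omega\circ\Phi$ near $(\bar x,\bar u)$ in $\R^n\times U$ for some $\mu$.
In that case \cite[Proposition 3.4]{io}
\begin{equation}\label{calm}
N^L_S(\bar x,\bar u)\subset\bigcup_{\nu\in N^L_\Omega(\Phi(\bar x,\bar u))}
\partial^L\langle\nu,\Phi\rangle(\bar x,\bar u)+\{0\}\times N^L_U(\bar u).
\end{equation}
The {\em WBCQ} holds at $(\bar x,\bar u)$ if the right side of (\ref{calm}) contains no
vector $(\alpha,0)$ with $\alpha\ne0$.

\begin{proposition}\label{aubin}
Suppose that the WBCQ and calmness hold at each point of a compact set $\cK\subset S$.
Then there are $\kappa,\delta>0$ such that, whenever $(x,u)\in S$,
$d_{\cK}(x,u)\le\delta$ and $|x'-x|\le\delta$, there is $u'$ with $(x',u')\in S$ and
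$|u'-u|\le\kappa|x'-x|$. Moreover $|\alpha_1|\le\kappa|\alpha_2|$ for all
$(\alpha_1,\alpha_2)\in N^L_S(x,u)$ and $(x,u)\in\cK$.
\end{proposition}
\begin{proof}
By (\ref{calm}) and the Mordukhovich criterion \cite[Theorem 9.40]{rw}, the map with graph
$S$ is pseudo-Lipschitz around each point of $\cK$. A finite cover gives $\kappa$ and
$\delta$, and the same criterion gives the bound on the normals.
\end{proof}

We shall use the nonsmooth maximum principle only for free endpoints.

\begin{proposition}\label{pmp}{\rm\cite[Theorem 22.26]{c13}}
Let $(\xi,c)$ minimize
$\ell(\xi(t_0),\xi(t_1))+\int\Lambda(t,\xi,c)\,dt$ subject to $\dot\xi=G(t,\xi,c)$ and
$c(t)\in Z(t)$, locally for the uniform norm of $\xi$. Suppose that $\ell$ is locally
Lipschitz, that $G$, $\Lambda$ and the graph of $Z$ are Lebesgue--Borel measurable in
$(t,c)$, and that $G$, $\Lambda$ are Lipschitz in the state near $\xi(t)$, uniformly in
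$t$ and $c\in Z(t)$. Then there is an arc $q$ with
$(q(t_0),-q(t_1))\in\partial^L\ell(\xi(t_0),\xi(t_1))$ such that, for almost every $t$,
$$-\dot q(t)\in\partial^C_\xi\{\langle q(t),G\rangle-\Lambda\}(t,\xi(t),c(t))$$
and $c(t)$ maximizes $\langle q(t),G(t,\xi(t),\cdot)\rangle-\Lambda(t,\xi(t),\cdot)$ on $Z(t)$.
\end{proposition}

\begin{proposition}\label{mazur}
If $g_j\to g$ weakly in $L^1([t_0,t_1];\R^q)$ and the sequence $g_j(t)$ is bounded for
almost every $t$, then $g(t)$ lies almost everywhere in the convex hull of the cluster
points of $g_j(t)$.
\end{proposition}
\begin{proof}
By Mazur's lemma, for almost every $t$ the point $g(t)$ lies in the closed convex hull of
each tail of the sequence $g_j(t)$. The cluster points form a compact set, and each
neighborhood of this set contains a tail.
\end{proof}

The next result is a form of Stegall's principle \cite{stegall} with a pointwise small and
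nonnegative perturbation. We prove it by the iteration of Borwein and Preiss \cite{bp}.

\begin{proposition}\label{stegall}
Let $Y(t)$, $t\in[t_0,t_1]$, be closed subsets of a fixed ball in $\R^q$, and let
${\cal Y}\subset L^2$ be the set of measurable selections of $Y$. Let
$I:{\cal Y}\to\R\cup\{+\infty\}$ be lower semicontinuous, bounded below and finite
somewhere. For each $\gamma>0$ there is a measurable $\zeta:[t_0,t_1]\to\R^q_+$ with
$|\zeta(t)|\le\gamma$ such that $I(y)+\int\langle\zeta,y\rangle dt$ attains its minimum on
${\cal Y}$.
\end{proposition}
\begin{proof}
After a translation $Y(t)\subset[-b,0]^q$ with $b>0$. Put $a=\gamma/(b\sqrt q)$ and
$I_1(y)=I(y)-\frac a2\|y\|_2^2$. Choose successively $y_i\in{\cal Y}$ with
$I_i(y_i)\le\inf I_i+8^{-i}$, and set $I_{i+1}(y)=I_i(y)+a2^{-i-1}\|y-y_i\|_2^2$. Then
$$a2^{-i-1}\|y_{i+1}-y_i\|_2^2\le I_i(y_i)+8^{-i-1}-I_i(y_{i+1})\le2\cdot8^{-i},$$
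so $y_i$ converges in the closed set ${\cal Y}$. The functions $I_i$ converge uniformly to
$I(y)+\int\langle\zeta,y\rangle dt$ plus a constant, where $\zeta=-a\sum_{i\ge1}2^{-i}y_i$.
Hence $y_i$ is a minimizing sequence for this lower semicontinuous function, and its limit
is a minimizer.
\end{proof}

\section{Optimal control with an abstract mixed constraint}

In this section we study the problem
\begin{eqnarray*}
(P_S)\qquad\min&&J(x,u):=\int F(t,x(t),u(t))\,dt+f(x(t_0),x(t_1))\\
{\rm s.t.}&&\dot x(t)=\phi(t,x(t),u(t)),\quad (x(t),u(t))\in S(t)\quad{\rm a.e.},\\
&&(x(t_0),x(t_1))\in E.
\end{eqnarray*}
Throughout, $F$ and $\phi$ are measurable in $t$ and locally Lipschitz in $(x,u)$, $f$ is
locally Lipschitz, $E$ is closed, and $S:[t_0,t_1]\rightrightarrows\R^n\times\R^m$ is
measurable with closed values. An admissible pair consists of an arc and a measurable
control which satisfy the constraints and make the running cost integrable. We fix an
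admissible pair $(x_*,u_*)$, write $F_*(t)=F(t,x_*(t),u_*(t))$, and set
\begin{align*}
\cH(t,x,u,p,\lambda)&:=\langle p,\phi(t,x,u)\rangle-\lambda F(t,x,u),\\
H(t,x,p,\lambda)&:=\sup\{\cH(t,x,u,p,\lambda):(x,u)\in S(t)\}.
\end{align*}

The following definition covers several kinds of local minimum at once.

\begin{defn}\label{gauge}
A gauge is a function $\rho(t,x,u)\ge0$, measurable in $t$ and locally Lipschitz in
$(x,u)$, with $\rho(t,x_*(t),u_*(t))=0$ a.e. Let $R:[t_0,t_1]\to(0,+\infty]$ be measurable.
We call $(x_*,u_*)$ a $\rho$-local minimum of radius $R(\cdot)$ if, for some
$\varepsilon>0$, it minimizes $J$ among the admissible pairs with
$$\|x-x_*\|_\infty\le\varepsilon,\qquad\rho(t,x(t),u(t))<R(t)\ \mbox{a.e.},\qquad
\int\rho(t,x(t),u(t))\,dt\le\varepsilon .$$
\end{defn}

For $\rho\equiv0$ this is a strong local minimum. In \cite{ly}, a {\em $W^{1,1}$ local
minimum of radius $R(\cdot)$} is compared with the pairs satisfying
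$\|x-x_*\|_\infty\le\varepsilon$, $|\dot x-\dot x_*|\le R$ a.e.\ and
$\int|\dot x-\dot x_*|dt\le\varepsilon$. It is a $\rho$-local minimum of that radius for
every gauge $\rho\ge|\phi-\dot x_*|$.

Let $T(t):=\{(x,u)\in S(t):|x-x_*(t)|\le\varepsilon,\ \rho(t,x,u)<R(t)\}$. We assume that
there are $\varepsilon,\delta>0$ and a positive integrable function $k$ such that, for
almost every $t$:
\begin{itemize}
\item[(H1)] $R(t)\ge\delta k(t)$. On $T(t)$, both $|\phi-\dot x_*(t)|$ and $|F-F_*(t)|$ are
at most $k(t)+\rho$. For each $r<R(t)$ the set $\{(x,u)\in T(t):\rho(t,x,u)\le r\}$ is bounded.
\item[(H2)] For all $(x,u)\in T(t)$, $x'\in\bar B(x_*(t),\varepsilon)$, $p\in\R^n$ and
$\lambda\ge0$ there is $u'$ with $(x',u')\in S(t)$ and
\begin{align*}
\rho(t,x',u')&\le\rho(t,x,u)+k(t)|x'-x|,\\
\cH(t,x',u',p,\lambda)&\ge\cH(t,x,u,p,\lambda)-k(t)(|p|+\lambda)|x'-x|.
\end{align*}
\end{itemize}
If $\rho\equiv0$ and (H1) holds, then (H2) says exactly that $H(t,\cdot,p,\lambda)$ is finite
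and Lipschitz on $\bar B(x_*(t),\varepsilon)$ with constant $k(t)(|p|+\lambda)$.

Given an arc $p$, a number $\lambda_0$ and a point $u$ with $(x_*(t),u)\in S(t)$, let
$$\cA_t(u):=\big\{\omega:(\omega,0)\in\partial^L\{-\cH(t,\cdot,\cdot,p(t),\lambda_0)\}(x_*(t),u)
+N^L_{S(t)}(x_*(t),u)\big\}.$$
Put $U_0(t):=\{u:(x_*(t),u)\in S(t),\ \rho(t,x_*(t),u)=0\}$. We call $u_*(t)$ {\em pure} if,
whenever $\dot x_*(t)$ is a convex combination with positive weights of vectors
$\phi(t,x_*(t),u_i)$ with $u_i\in U_0(t)$, all the $u_i$ equal $u_*(t)$. This is automatic
if $\rho(t,x_*(t),\cdot)$ vanishes only at $u_*(t)$.

\begin{thm}\label{main}
Let $(x_*,u_*)$ be a $\rho$-local minimum of radius $R(\cdot)$ for $(P_S)$, and assume
{\rm(H1)} and {\rm(H2)}. Then there exist an arc $p$, a number $\lambda_0\in\{0,1\}$ and a
constant $C$ such that
\begin{gather}
(\lambda_0,p(t))\ne0\quad\forall t\in[t_0,t_1],\label{nt}\\
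(p(t_0),-p(t_1))\in\lambda_0\partial^Lf(x_*(t_0),x_*(t_1))+N^L_E(x_*(t_0),x_*(t_1)),\label{tr}
\end{gather}
the Weierstrass condition
\begin{equation}\label{W}
(x_*(t),u)\in T(t)\ \Longrightarrow\
\cH(t,x_*(t),u,p(t),\lambda_0)\le\cH(t,x_*(t),u_*(t),p(t),\lambda_0)
\end{equation}
holds for almost every $t$, and the Euler inclusion holds in the following form.
\begin{itemize}
\item[{\rm(a)}] If $\lambda_0=1$, then for almost every $t$
\begin{equation}\label{E}
\dot p(t)\in\co\big(\cA_t(u_*(t))\cap Ck(t)\bar B\big).
\end{equation}
\item[{\rm(b)}] If $\lambda_0=0$, then for almost every $t$ the pair $(\dot p(t),\dot x_*(t))$
belongs to
\begin{equation}\label{Erel}
\co\{(\omega,\phi(t,x_*(t),u)):u\in U_0(t),\ \omega\in\cA_t(u),\ |\omega|\le k(t)|p(t)|\}.
\end{equation}
In particular {\rm(\ref{E})} holds for almost every $t$ at which $u_*(t)$ is pure.
\end{itemize}
\end{thm}

\begin{proof}
Taking $\int_{t_0}^tk$ as the new time divides $\phi,F,\rho,R$ by $k$ and preserves the
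hypotheses and the conclusions. After this change and a translation we may assume that
$$k\equiv1,\quad x_*\equiv0,\quad\phi(t,0,u_*(t))=0,\quad F_*\equiv0,\quad f(0,0)=0.$$
We decrease $\delta$ and $\varepsilon$ so that $\delta\le1$, $\varepsilon\le\delta/8$, and
$\varepsilon$ also serves in Definition \ref{gauge}. Let $L\ge1$ be a Lipschitz constant of
$f$ on $2\varepsilon\bar B$. Composing $f$ with the projection onto this ball, we may assume
that $f$ is $L$-Lipschitz everywhere.

{\em Step 1: the decoupled problems.} Put $\beta(t)=10e^{2(t_1-t)}$ and
$\pi_\tau(y)=\sqrt{|y|^2+\tau^2}-\tau$ for $\tau\ge0$, so that
$(|y|-\tau)^+\le\pi_\tau(y)\le|y|$. Fix an integer $j\ge1$. The objects below depend on $j$,
which we suppress until Step 5. Set
\begin{gather*}
\gamma=2^{-j},\qquad\theta=\frac{\delta}{6j},\qquad A=\frac{(j+4)\beta(t_0)}{\theta},\qquad
K=\frac{8A}{\delta},\\
r(t)=\min\{j,R(t)-3\theta\}\ge\delta/2,\\
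Z(t)=\{(w,u)\in S(t):|w|\le\varepsilon,\ \rho(t,w,u)\le r(t)+2\theta\}.
\end{gather*}
By (H1), $Z(t)$ is a compact subset of $T(t)$ containing $(0,u_*(t))$, on which
$|\phi|,|F|\le j+2$.

A {\em triple} $z=(x,w,u)$ consists of a measurable selection $(w,u)$ of $Z$ and an arc $x$
with $|x(t_0)|\le1$ and $\dot x=\phi(t,w,u)$. Along a triple, the functions $\phi,F,\rho$ and
$$\sigma(t,w,u):=\min\{1,|w|+|u-u_*(t)|\}$$
are evaluated at $(t,w(t),u(t))$. Define
\begin{gather*}
e=(x(t_0),x(t_1)),\qquad J(z)=f(e)+\int F\,dt,\qquad D(z)=\int(\rho+|x|^2)\,dt,\\
P_\tau(z)=d_E(e)+\int\big\{A(\rho-r)^++(2\beta+K\rho)\pi_\tau(x-w)\big\}dt,\\
Q_{\lambda,b,\tau}(z)=\lambda\max\{J(z),-b\}+P_\tau(z)\qquad(\lambda,b>0).
\end{gather*}
These functionals vanish at $(0,0,u_*)$, and $P_\tau\to P_0$ uniformly as $\tau\to0$. Since
$|\dot x|\le j+2$, there is $\eta>0$ such that $D(z)\le\eta$ implies
\begin{equation}\label{small}
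\|x\|_\infty\le\varepsilon,\qquad\int\rho\,dt\le\varepsilon,\qquad
K\|x\|_\infty+\int(K\rho+2|x|)\,dt\le\gamma .
\end{equation}
We shall minimize costs of the form
\begin{equation}\label{aux}
Q_{\lambda,b,\tau}(z)+\chi_1(e)+\chi_2(D(z))+\Lambda_\zeta(z),\qquad
\Lambda_\zeta(z):=\int\langle\zeta,(w,\phi,F,\rho,\sigma)\rangle dt .
\end{equation}
Here $\lambda\le1/L$ and $0\le\tau\le\gamma/K$, the functions $\chi_1,\chi_2$ are
$\gamma$-Lipschitz, $\chi_2$ is nondecreasing, and
$\zeta=(\zeta_w,\zeta_\phi,\zeta_F,\zeta_\rho,\zeta_\sigma)$ is measurable with nonnegative
components and $|\zeta|\le\gamma$. Note that $\tau\le\theta/2$.

The image $Y(t)$ of $Z(t)$ under $(w,\phi,F,\rho,\sigma)$ is compact and uniformly bounded.
By Filippov's lemma \cite[Theorem 14.16]{rw}, each measurable selection of $Y$ comes from a
measurable selection of $Z$. The cost (\ref{aux}) and $D$ depend only on $x(t_0)$ and this
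selection, and are continuous on $\R^n\times L^2$. Minimizing first over $x(t_0)\in\bar B$,
we can therefore apply Proposition \ref{stegall}: after an arbitrarily small nonnegative
addition to $\zeta$, the cost attains its minimum, either over all triples or over those
with $D$ below a given positive bound. If $\zeta_\sigma=0$, we can omit the coordinate
$\sigma$ and keep $\zeta_\sigma=0$.

{\em Step 2: conditions at a minimizer.} Call $z$ {\em stationary} if, for some
$\eta'\le\eta$, it satisfies $D(z)<\eta'$ and minimizes a cost (\ref{aux}) subject to
$D\le\eta'$. By (\ref{small}) the constraint $|x(t_0)|\le1$ is then inactive. Apply
Proposition \ref{pmp} with control $(w,u)$ and two additional states whose derivatives are
$F$ and $\rho+|x|^2$. Their adjoint variables are constants $-\lambda'$ and $-\mu$, where
$\mu\in[0,\gamma]$, $\lambda'\in[0,\lambda]$, and $\lambda'=\lambda$ if $J(z)>-b$. We obtain an
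arc $p$ with
\begin{gather}
(p(t_0),-p(t_1))\in\lambda'\partial^Lf(e)+\partial^Ld_E(e)+\gamma\bar B,\label{atr}\\
\dot p\in(2\beta+K\rho)\,\partial^C\pi_\tau(x-w)+2\mu x\quad{\rm a.e.},\label{aadj}
\end{gather}
such that, for almost every $t$, the point $(w(t),u(t))$ maximizes over $Z(t)$ the function
\begin{align*}
\Psi(w',u')={}&\cH(t,w',u',p-\zeta_\phi,\lambda'+\zeta_F)-(\mu+\zeta_\rho)\rho'
-\zeta_\sigma\sigma'-\langle\zeta_w,w'\rangle\\
&-A(\rho'-r)^+-(2\beta+K\rho')\pi_\tau(x(t)-w'),
\end{align*}
where $\rho',\sigma'$ are the values at $(t,w',u')$. From (\ref{atr}) we get $|p(t_1)|\le3$.
Then (\ref{aadj}) and (\ref{small}) give $|p(t)|\le4+2\int_t^{t_1}\beta=\beta(t)-6$. Thus
\begin{equation}\label{pbound}
|p(t)|+\lambda+5\gamma\le\beta(t).
\end{equation}

{\em Step 3: the use of {\rm(H2)}.} We claim that a stationary triple with $\zeta_\sigma=0$
satisfies, almost everywhere,
\begin{gather}
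|x-w|\le2\tau,\label{couple}\\
|\dot p|\le|p|+\lambda+7\gamma\quad\mbox{if }\tau>0\mbox{ and }\rho<\delta/4.\label{slope}
\end{gather}
Fix $t$. From $\Psi(w,u)\ge\Psi(0,u_*(t))\ge-2\beta|x|\ge-\beta$ and (\ref{pbound}) we get
\begin{equation}\label{rough}
A(\rho-r)^++K\rho\,\pi_\tau(x-w)\le(j+4)\beta\le A\theta .
\end{equation}
If $\rho<\delta/4$, then $\rho+|x-w|<\delta/4+2\varepsilon\le r$. If $\rho\ge\delta/4$, then
$K\rho\ge2A$, and (\ref{rough}) gives $\rho\le r+\theta$ and $|x-w|\le\theta/2+\tau\le\theta$.
In both cases $\rho+|x-w|\le r+2\theta$.

Let $w'$ lie on the segment from $w$ to $x$, and put $\Delta=|w'-w|$. Take the control $u'$
given by (H2) for the point $(w,u)$, the state $w'$ and the multipliers
$(p-\zeta_\phi,\lambda'+\zeta_F)$. Then $\rho'\le\rho+\Delta$, so $(w',u')\in Z(t)$. The term
$A(\rho'-r)^+$ vanishes in the first case above. In the second it exceeds $A(\rho-r)^+$ by at
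most $A\Delta\le K\rho\Delta/2$. Hence $\Psi(w',u')\le\Psi(w,u)$ yields
\begin{equation}\label{key}
(2\beta+K\rho)\pi_\tau(x-w)-(2\beta+K\rho+K\Delta)\pi_\tau(x-w')
\le(|p|+\lambda+5\gamma+a)\Delta,
\end{equation}
where $a=0$ if $\rho<\delta/4$ and $a=K\rho/2$ otherwise.

For $w'=x$, (\ref{key}) and (\ref{pbound}) give $\pi_\tau(x-w)\le|x-w|/2$. This proves
(\ref{couple}), and also $K\pi_\tau(x-w)\le K\tau\le\gamma$. Now let $\tau>0$ and
$\rho<\delta/4$. If $w\ne x$, dividing (\ref{key}) by $\Delta$ and letting $\Delta\to0$ gives
$$(2\beta+K\rho)|\nabla\pi_\tau(x-w)|\le|p|+\lambda+5\gamma+K\pi_\tau(x-w).$$
If $w=x$ this is trivial. With (\ref{aadj}) we obtain (\ref{slope}).

{\em Step 4: an alternative.} For $\lambda\in(0,1/L]$, call $(\lambda,j)$ {\em exact} if there
is $b>0$ such that $Q_{\lambda,b,0}\ge0$ on all triples with $D\le b$. The same then holds for
every smaller $b$.

{\em Case 1: for some $\lambda$, the pair $(\lambda,j)$ is exact for infinitely many $j$.}
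Fix such a $j$, with $b\le\eta$. On $\{D\le b\}$ we have
$Q_{\lambda/2,b,0}=\frac12(Q_{\lambda,b,0}+P_0)\ge0$. If in addition $J\le-b$, then
$Q_{\lambda/2,b,0}=Q_{\lambda,b,0}+\lambda b/2\ge\lambda b/2$. By Step 1, for $\tau>0$ there
are arbitrarily small $\zeta^1$ for which
$$Q_{\lambda/2,b,\tau}+\gamma D+\frac\gamma2\int\sigma\,dt+\Lambda_{\zeta^1}$$
has a minimizer $z$ on $\{D\le b\}$. The minimum is at most $0$. So the nonnegative numbers
$Q_{\lambda/2,b,0}(z)$, $D(z)$ and $\int\sigma\,dt$ tend to zero with $\tau$ and $\zeta^1$.
We thus obtain a stationary triple with
\begin{equation}\label{case1}
\tau>0,\qquad\lambda'=\lambda/2,\qquad K\int\sigma\,dt\le\gamma .
\end{equation}

{\em Case 2: otherwise.} There is then a sequence of pairs $(\lambda,j)$ that are not exact,
with $\lambda\to0$ and $j$ strictly increasing. Fix one of them, choose $b>0$ with
$b+b/\gamma<\eta$, and put $I=Q_{\lambda,b,0}+\gamma(D-b)^+$. The infimum of $I$ over all
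triples is a negative number $-c$, and $I(z)<0$ implies $D(z)<\eta$. Choose $\zeta^0$ with
$\zeta^0_\sigma=0$, $|\zeta^0|\le\gamma/2$ and $|\Lambda_{\zeta^0}|\le c/4$ such that
$I+\Lambda_{\zeta^0}$ has a minimizer $z^0=(x^0,w^0,u^0)$ over all triples. Every triple that
minimizes $I+\Lambda_{\zeta^0}$ to within $c/4$ has $I<0$. In particular $z^0$ is stationary
with $\tau=0$, and $w^0=x^0$ a.e.\ by (\ref{couple}).

If the endpoint pair $e^0$ of $z^0$ were in $E$, then $(x^0,u^0)$ would be admissible for
$(P_S)$. By (\ref{small}) and optimality we would have $J(z^0)\ge0$, contradicting $I(z^0)<0$.
Hence $e^0\notin E$.

Now take $\tau>0$ and a small $\zeta^1$ with $\zeta^1_\sigma=0$ such that
$$Q_{\lambda,b,\tau}+\gamma(D-b)^++\gamma|e-e^0|+\Lambda_{\zeta^0+\zeta^1}$$
has a minimizer $z$ over all triples. Comparison with $z^0$ shows that
$$(I+\Lambda_{\zeta^0})(z)+\gamma|e-e^0|\le\min(I+\Lambda_{\zeta^0})+o(1)$$
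as $\tau,\zeta^1\to0$. So for small $\tau$ and $\zeta^1$ we have $I(z)<0$, and $z$ is a
stationary triple with
\begin{equation}\label{case2}
\tau>0,\qquad\zeta_\sigma=0,\qquad e\notin E .
\end{equation}

{\em Step 5: passage to the limit.} In either case we have stationary triples
$(x_j,w_j,u_j)$ and arcs $p_j$ for infinitely many $j$. The numbers $\lambda'_j$ converge to a
limit $\lambda_0$, equal to $\lambda/2$ in Case 1 and to $0$ in Case 2. By (\ref{small}),
$K_j\|x_j\|_\infty\to0$ and $\sum_jK_j\rho_j$ is integrable. Using (\ref{case1}) in Case 1 and
(\ref{couple}) in Case 2, we find that for almost every $t$
\begin{equation}\label{ae}
K_j\rho_j(t)\to0,\qquad K_j|x_j(t)-w_j(t)|\to0,\qquad w_j(t)\to0,
\end{equation}
and that $u_j(t)\to u_*(t)$ in Case 1. By (H1) the sequence $u_j(t)$ is bounded, and its
cluster points lie in $U_0(t)$. By (\ref{aadj}) and (H1), the functions $(\dot p_j,\dot x_j)$
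have a common integrable bound. Along a subsequence, $p_j$ therefore converges uniformly to
an arc $p$, and $(\dot p_j,\dot x_j)\to(\dot p,0)$ weakly in $L^1$.

Fix $t$ outside a null set, and let $(\omega,u)$ be a cluster point of $(\dot p_j(t),u_j(t))$.
For large $j$ we have $|w_j|<\varepsilon$ and $\rho_j<r_j$. So $(w_j,u_j)$ is a local minimizer
of $-\Psi_j$ on $S(t)$, and near this point
$$-\Psi_j(w',u')=-\cH(t,w',u',p(t),\lambda_0)+(2\beta+K_j\rho_j)\pi_{\tau_j}(x_j-w')
+\Theta_j(w',u').$$
The Lipschitz modulus of $\Theta_j$ at $(w_j,u_j)$ tends to zero. Indeed, $\Theta_j$ consists of
fixed locally Lipschitz functions with coefficients tending to zero, and of the product
$K_j(\rho'-\rho_j)\pi_{\tau_j}(x_j-w')$, whose modulus is $O(K_j|x_j-w_j|)$. The first order
condition and (\ref{aadj}) give
$$(\dot p_j(t),0)\in\partial^L\{-\cH(t,\cdot,\cdot,p(t),\lambda_0)\}(w_j,u_j)
+N^L_{S(t)}(w_j,u_j)+o(1)\bar B.$$
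The subgradients here are bounded, so in the limit $\omega\in\cA_t(u)$. Moreover
$|\omega|\le2\beta(t)$ by (\ref{aadj}) and (\ref{ae}), and in Case 2 $|\omega|\le|p(t)|$ by
(\ref{slope}).

Next let $(0,u')\in T(t)$. For large $j$ we have $\rho(t,0,u')\le r_j(t)$, and hence
$\Psi_j(0,u')\le\Psi_j(w_j,u_j)$. We drop the nonpositive penalty terms on the right and use
$K_j\|x_j\|_\infty\to0$ on the left. This gives
\begin{equation}\label{Wc}
\cH(t,0,u',p(t),\lambda_0)\le\cH(t,0,u,p(t),\lambda_0).
\end{equation}

By Proposition \ref{mazur}, $(\dot p(t),0)$ is a convex combination of vectors
$(\omega,\phi(t,0,u))$ coming from such cluster points. In Case 1 we always have $u=u_*(t)$,
which gives (\ref{E}) and (\ref{W}). In Case 2 we get (\ref{Erel}); since $\lambda_0=0$,
averaging (\ref{Wc}) with the same weights gives (\ref{W}).

Each element of $\partial^Ld_E(e_j)$ is a limiting normal to $E$ at a point nearest to $e_j$,
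and it has norm one if $e_j\notin E$. Since $e_j\to0$, (\ref{atr}) gives (\ref{tr}). In Case 2
it also gives $|(p(t_0),p(t_1))|=1$, by (\ref{case2}). As $|\dot p|\le|p|$ in that case,
Gronwall's inequality yields (\ref{nt}). In Case 1 we finish by dividing $(\lambda_0,p)$ by
$\lambda/2$.
\end{proof}

{\bf Remark}: If $E=E_0\times\R^n$, then (\ref{nt}) and (\ref{tr}) force $\lambda_0=1$, so
(\ref{E}) holds without exception. If $E=\R^n\times\R^n$, every pair $(1/L,j)$ is exact, since
otherwise the argument of Case 2 would produce $e^0\notin E$. One may then take
$C=40L\exp(2\int k\,dt)$.

\medskip
Taking $\phi=u$, $F=0$, $\rho=0$ and $R=+\infty$, we obtain a result on differential
inclusions.

\begin{corollary}\label{di}
Let $x_*$ be a strong local minimum of $f(x(t_0),x(t_1))$ subject to $\dot x\in\Gamma_t(x)$ and
$(x(t_0),x(t_1))\in E$, where the graph $G(t)$ of $\Gamma_t$ is closed and measurable in $t$.
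Suppose that on $\bar B(x_*(t),\varepsilon)$ the map $\co\Gamma_t$ has nonempty values in
$k(t)\bar B$ and is $k(t)$-Lipschitz for the Hausdorff distance, with $k$ integrable. Then there
are $\lambda_0\in\{0,1\}$ and an arc $p$ satisfying {\rm(\ref{nt})} and {\rm(\ref{tr})} such that
$\dot x_*(t)$ maximizes $\langle p(t),\cdot\rangle$ on $\Gamma_t(x_*(t))$ a.e. Moreover
$$\dot p(t)\in\co\{\omega:(\omega,p(t))\in N^L_{G(t)}(x_*(t),\dot x_*(t))\}$$
for almost every $t$ if $\lambda_0=1$, and in any case for almost every $t$ at which
$\dot x_*(t)$ is an extreme point of $\co\Gamma_t(x_*(t))$.
\end{corollary}

A condition on the Hamiltonian alone must cover convex velocity sets. The next result thus
shows that, among continuous Hamiltonians, the Lipschitz ones are the only ones for which a
uniform bound as in the Remark is available.

\begin{proposition}\label{converse}
Let $\Gamma:\R^n\rightrightarrows\R^n$ be bounded and continuous with nonempty compact convex
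values, and let $H(x,p)=\max_{v\in\Gamma(x)}\langle p,v\rangle$. Suppose that there is $C$ with
the following property. For each $s\in(0,1]$ and each $3$-Lipschitz $f$, every trajectory of
$\Gamma$ on $[0,s]$ that minimizes $f(x(0),x(s))$ admits an arc $p$ with
$(p(0),-p(s))\in\partial^Lf(x(0),x(s))$ and $|\dot p|\le C$. Then $H(\cdot,q)$ is
$C|q|$-Lipschitz for all $q$.
\end{proposition}
\begin{proof}
Fix $x_1,x_2$, a unit vector $q$ and $C'>C$. For $s\le\min\{1,1/C'\}$ let
$f(a,b)=\langle q,a-b\rangle+C's|a-x_2|$. A minimizing trajectory exists, because $\Gamma$ is
bounded and convex valued. It starts at $x_2$, since otherwise $|p(0)-p(s)|=C's>Cs$. The minimum
is therefore at least $-sH(x_2,q)+o(s)$. Let $v\in\Gamma(x_1)$ attain $H(x_1,q)$. Peano's theorem,
applied to the projection of $v$ onto $\Gamma(x)$, gives a trajectory from $x_1$ with cost
$-sH(x_1,q)+C's|x_1-x_2|+o(s)$. Letting $s\to0$ gives $H(x_1,q)\le H(x_2,q)+C'|x_1-x_2|$.
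\end{proof}

\section{Optimal control with a geometric constraint}

Let $(P_c)$ be the problem $(P_S)$ with
$$S(t)=\{(x,u):u\in U(t),\ \Phi(t,x,u)\in\Omega(t)\},$$
where $\Phi$ is measurable in $t$ and locally Lipschitz in $(x,u)$, and $U$, $\Omega$ are
measurable with closed values. Let $M_t$ be the corresponding map (\ref{M}).

\begin{thm}\label{geo}
Let $(x_*,u_*)$ be a $\rho$-local minimum of radius $R(\cdot)$ for $(P_c)$. Assume {\rm(H1)},
{\rm(H2)}, and that $M_t$ is calm at $(0,x_*(t),u_*(t))$ for almost every $t$. Then the conclusions
of Theorem \ref{main} hold, and
\begin{align}
(\dot p(t),0)\in{}&\partial^C\{-\cH(t,\cdot,\cdot,p(t),\lambda_0)\}(x_*(t),u_*(t))
+\{0\}\times N^C_{U(t)}(u_*(t))\nonumber\\
&+\co\{\partial^L\langle\nu,\Phi(t,\cdot,\cdot)\rangle(x_*(t),u_*(t)):
\nu\in N^L_{\Omega(t)}(\Phi(t,x_*(t),u_*(t)))\}\label{EN}
\end{align}
for almost every $t$ if $\lambda_0=1$, and in any case for almost every $t$ at which $u_*(t)$ is pure.
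\end{thm}
\begin{proof}
Insert (\ref{calm}) in (\ref{E}) and take the convex hull of each summand.
\end{proof}

The pseudo-Lipschitz hypothesis of \cite[Theorem 4.1]{ly} implies (H2) for the gauge
$\rho=|(\phi,F)-(\dot x_*,F_*)|$, with $u'$ independent of $(p,\lambda)$. So Theorem \ref{geo}
applies under that hypothesis when the sublevel sets in (H1) are bounded, and gives the
Weierstrass condition on $\{\rho<R\}$. The theorem in \cite{ly} asserts (\ref{EN}) also when
$\lambda_0=0$ and $u_*$ is not pure. Its proof lets controls tend to $u_*(t)$ when only their
velocities are known to converge, and the next example shows that the assertion can fail. The
target set is built from a circle with a moving gap, a familiar obstruction to continuous
selections \cite{ac}. Bressan \cite{bressan} used a topological obstruction of a similar kind to
separate two transversal sets.

\begin{example}\label{excounter}\rm
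For $a>0$ and $y\in\mathbb C$, let $\Sigma(a,y)$ be the circle $\{|w|=a\}$ with an open arc removed.
The arc is centered in the direction of $y$ and has half angle $\min\{1,(2|y|/a-1)^+\}$. Put
$\Sigma(0,y)=\{0\}$. The arc is empty unless $|y|>a/2$, and there its direction and half angle have
slopes at most $2/a$ and $4/a$. So $\Sigma$ is $7$-Lipschitz for the Hausdorff distance. Also
$w\notin\Sigma(a,w)$ whenever $a>0$.

Take the state $x=(s,a,w,y)\in\R^2\times\mathbb C^2$, and let $\Pi(a,w)$ be the projection of $w$
onto the disc of radius $a^+$ about the origin. On $[0,1]$, minimize $s(1)$ subject to
\begin{gather*}
\dot s=\dot a=0,\quad\dot w=0,\quad\dot y=u\,\Pi(a,w),\quad u\in\{0,1\},\quad(1-u)a\le0,\\
y(0)=0,\qquad x(1)\in E_1:=\{(s,a,w,y):a=s^2,\ w\in\Sigma(a,y)\}.
\end{gather*}
The velocity set is the Lipschitz singleton $\{(0,0,0,\Pi(a,w))\}$, and $M$ is calm at the origin.
An admissible pair with $s\ne0$ would have $a>0$, $u=1$ and $|w|=a$, hence $y(1)=w$, which is
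impossible. So $(x_*,u_*)=(0,0)$ is a global minimum. All the hypotheses of Theorem \ref{geo} and of
\cite[Theorem 4.1]{ly} hold with $R=+\infty$.

Varying $y$ and $s$ in $E_1$ shows that its proximal normals satisfy $|n_y|\le7|n_w|$ and
$|n_s|\le2|s|(|n_a|+7|n_w|)$. Hence $n_s=0$ and $|n_y|\le7|n_w|$ on $N^L_{E_1}(0)$. Suppose that
(\ref{tr}) holds and that (\ref{EN}) holds a.e. The function $u\Pi$ has zero strict derivative at the
origin, so $p_s,p_w,p_y$ are constant. The condition at $t=0$ gives $p_s=0$, $p_w=0$ and $p_a(0)=0$.
The condition at $t=1$ then gives $\lambda_0=0$ and $p_y=0$. Thus $(\lambda_0,p(0))=0$, and (\ref{nt})
fails.
\end{example}

In the rest of the section $F,\phi,\Phi,U,\Omega$ do not depend on $t$. For essentially bounded $u_*$,
let $\cK_*$ be the essential range of $(x_*,u_*)$, which is a compact subset of $S$. Put
$X_\varepsilon=x_*([t_0,t_1])+\varepsilon\bar B$. We use the following condition.
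\begin{itemize}
\item[(LH)] For some $\varepsilon,k>0$ the set $S\cap(X_\varepsilon\times\R^m)$ is bounded, and
$H(\cdot,p,\lambda)$ is finite and $k(|p|+\lambda)$-Lipschitz on $\bar B(x_*(t),\varepsilon)$ for all
$t$, $p$ and $\lambda\ge0$.
\end{itemize}
By the {\em global} Weierstrass condition we mean that $u_*(t)$ attains $H(x_*(t),p(t),\lambda_0)$ a.e.

\begin{thm}\label{auto}
Let $(x_*,u_*)$ be a strong local minimum for the autonomous problem $(P_c)$. Assume {\rm(LH)}, and that
$M$ is calm at $(0,x_*(t),u_*(t))$ a.e. Then the conclusions of Theorem \ref{geo} hold for $\rho\equiv0$,
with a Lipschitz arc $p$ and the global Weierstrass condition.

The Lipschitz estimate in {\rm(LH)} holds, for a smaller $\varepsilon$, if the WBCQ and calmness hold on a
compact set $\cK\subset S$ such that, for all $x\in X_\varepsilon$, $p$ and $\lambda\ge0$, the supremum
$H(x,p,\lambda)$ is attained at some $u$ with $(x,u)\in\cK$.
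\end{thm}
\begin{proof}
Condition (LH) gives (H1) and (H2) with $\rho\equiv0$, $R\equiv+\infty$ and a constant $k$. For the last
statement, apply Proposition \ref{aubin} at a maximizer in $\cK$. Since $\phi$ and $F$ are Lipschitz on bounded
sets, there is $k$ with $H(x',p,\lambda)\ge H(x,p,\lambda)-k(|p|+\lambda)|x'-x|$ for $x,x'\in X_\varepsilon$ and
$|x'-x|\le\delta$.
\end{proof}

If the WBCQ does hold along the optimal process, then $W^{1,1}$ local optimality suffices and the abnormal case
is no exception. In \cite[Theorem 4.3]{ly} such an assumption gives the Weierstrass condition for some small radius.
With (LH) it becomes global.

\begin{thm}\label{along}
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum of radius $+\infty$ for the autonomous problem $(P_c)$. Assume
{\rm(LH)}, and that the WBCQ and calmness hold on $\cK_*$. Then there are $\lambda_0\in\{0,1\}$ and a Lipschitz arc
$p$ satisfying {\rm(\ref{nt})}, {\rm(\ref{tr})}, the global Weierstrass condition, and {\rm(\ref{EN})} a.e.
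\end{thm}
\begin{proof}
Take $\delta$ from Proposition \ref{aubin} for $\cK_*$, let $\varepsilon\le\delta/2$, and put
$\rho=\min\{|u-u_*(t)|,\delta/2\}$ and $R\equiv+\infty$. The feasible controls are bounded, so $|\phi-\dot x_*|$ is at
most a constant times $|x-x_*|+\rho$ on $T(t)$. Thus $(x_*,u_*)$ is a $\rho$-local minimum, (H1) holds, and $u_*$ is
pure. Where $\rho<\delta/2$, (H2) follows from Proposition \ref{aubin}. Elsewhere $\rho$ takes its largest value, and
(H2) follows from (LH). Apply Theorem \ref{geo}.
\end{proof}

Finally we recover \cite[Theorem 4.2]{ly}, for bounded $u_*$ and without its compactness assumption.

\begin{corollary}\label{LY}
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum of radius $R(\cdot)\ge\delta>0$ for the autonomous problem $(P_c)$, with
$u_*$ essentially bounded. Suppose that the WBCQ and calmness hold on the closure of
$$\bigcup_t\{(x,u)\in S:|x-x_*(t)|\le\varepsilon,\ |\phi(x,u)-\dot x_*(t)|\le R(t)\}.$$
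Then there are $\lambda_0\in\{0,1\}$ and an arc $p$ satisfying {\rm(\ref{nt})}, {\rm(\ref{tr})} and, almost everywhere,
{\rm(\ref{EN})} and the inequality in {\rm(\ref{W})} for all feasible $u$ with $|\phi(x_*(t),u)-\dot x_*(t)|<R(t)$.
\end{corollary}
\begin{proof}
For each integer $i\ge1$, $(x_*,u_*)$ is a $\rho_i$-local minimum of radius $1$ for the gauge
$$\rho_i=\max\{|\phi(x,u)-\dot x_*(t)|/R(t),\ |u-u_*(t)|/i\},$$
and $u_*$ is pure. The sets $T(t)$ lie in one compact set on which the WBCQ and calmness hold. So Proposition \ref{aubin}
gives (H1) and (H2) with a constant $k$, after decreasing $\varepsilon$. Normalize the multipliers of Theorem \ref{main} by
$\lambda_0^i+\|p_i\|_\infty=1$.

By the last part of Proposition \ref{aubin}, applied to $\cK_*$, the elements of $\cA_t(u_*(t))$ are bounded by
$\kappa'(|p(t)|+\lambda_0)$ with $\kappa'$ independent of $i$. In particular the convex set $\co\cA_t(u_*(t))$ has a closed
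graph as a function of $(p(t),\lambda_0)$. A subsequence of $(\lambda_0^i,p_i)$ converges uniformly, with weakly convergent
derivatives, and Proposition \ref{mazur} gives $\dot p(t)\in\co\cA_t(u_*(t))$ in the limit. This implies (\ref{EN}) and, by
Gronwall's inequality, (\ref{nt}). The other two conditions pass to the limit, because each $u$ in the statement has $\rho_i<1$
for large $i$. If the limit $\lambda_0$ is positive, we divide by it.
\end{proof}

Some assumption on $u_*$ is needed here. On $[0,1]$ take $\phi=0$, $F=\sin(xu)$, $f=0$, $x(0)=0$, $x(1)$ free and no mixed
constraint. Then $u_*(t)=1/t$ is optimal, but $\dot p=\lambda_0/t$ and $p(1)=0$ force $(\lambda_0,p)=0$.

\section{Optimal control with equality and inequality constraints}

Let $(P_m)$ be the autonomous problem $(P_c)$ with $U=\R^m$ and the constraints
$$g(x,u)\le0,\qquad h(x,u)=0,$$
where $g$ and $h$ are continuously differentiable with values in $\R^l$ and $\R^s$. The bound in (\ref{E}) gives bounded
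multipliers, even where the gradients in $u$ degenerate.

\begin{thm}\label{explicit}
Let $(x_*,u_*)$ be a strong local minimum for $(P_m)$. Assume {\rm(LH)}, and that $M$ is calm at $(0,x,u)$ for all
$(x,u)\in\cK_*$. Let $(\lambda_0,p)$ be given by Theorem \ref{auto}. If $\lambda_0=1$, or if $u_*(t)$ is pure a.e., then there are
essentially bounded measurable functions $\nu:[t_0,t_1]\to\R^l_+$ and $\varpi:[t_0,t_1]\to\R^s$ such that, almost everywhere,
$\langle\nu(t),g\rangle=0$ and
$$(\dot p(t),0)\in\partial^C\{-\langle p(t),\phi\rangle+\lambda_0F\}+\nabla g^T\nu(t)+\nabla h^T\varpi(t),$$
all functions being evaluated at $(x_*(t),u_*(t))$.
\end{thm}
\begin{proof}
By compactness, one calmness constant $\mu$ serves at all points of $\cK_*$. At these points every $\xi\in N^L_S$ can be written
as $\nabla g^T\nu+\nabla h^T\varpi$ with $\nu\ge0$, $\langle\nu,g\rangle=0$ and $|(\nu,\varpi)|\le\mu|\xi|$; see \cite[(3.6)]{ly2}.
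The vectors $\omega$ in (\ref{E}) and the subgradients of $-\cH$ are bounded uniformly in $t$. Hence so are the normals $\xi$ that
occur there. Taking convex combinations gives uniformly bounded multipliers for almost every $t$. The set of such multipliers has a
measurable graph in $t$, so it has a measurable selection.
\end{proof}

\begin{example}\label{exfold}\rm
Minimize $\int_0^1(u^4-u^2+|x|)\,dt$ subject to
$$\dot x=u,\qquad h(x,u):=(u^2-x)(u^2-1)=0,\qquad x(0)=x(1)=0.$$
The feasible controls are $\pm1$, together with $\pm\sqrt x$ when $x\ge0$. The running cost is nonnegative on $S$, so
$(x_*,u_*)=(0,0)$ is a global minimum. Since $\nabla h(0,0)=(1,0)$, the map $M$ is calm there, but the WBCQ fails at every time.
For $x<0$ no velocity is close to $0$. The velocity set is thus not lower semicontinuous at the optimal velocity, and no
pseudo-Lipschitz or bounded slope condition holds for any radius. On the other hand, for $|x|\le1/4$ and $a=x^+$,
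$$H(x,p,\lambda)=-\lambda|x|+\max\{|p|,\ |p|\sqrt a+\lambda a(1-a)\}.$$
The second entry exceeds the first only if $|p|<2\lambda a$, and then its derivative in $a$ lies in $[0,2\lambda]$. So (LH) holds with
$k=3$, and Theorem \ref{explicit} applies. The folding branch cannot be discarded from $H$, since it contains all the maximizers when
$x>0$, $\lambda>0$ and $p$ is small.
\end{example}

\begin{example}\rm
The absence of jumps can eliminate candidates. On $[0,1/2]$, with free endpoints, minimize $x(1/2)+\int(u^4-u^2)\,dt$ subject to
$$\dot x=0,\qquad(u^2-x-t^2)(u^2-1)=0.$$
Controls uniformly close to $u_*(t)=t$ force $x\ge0$, and along them the cost increases with $x$. So $(0,u_*)$ is a weak local minimum and
satisfies every necessary condition for one. Also $u_*(t)$ minimizes the running cost over the feasible controls. Near this pair
$H=\lambda a^+(1-a)$ with $a=x+t^2$, which is Lipschitz. If the pair were a strong local minimum, Theorem \ref{geo} would give
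$\lambda_0=1$, $\dot p=2t^2-1$, $p(0)=0$ and $p(1/2)=-1$. This is impossible, because $\int_0^{1/2}(2t^2-1)\,dt=-5/12$.
\end{example}

\section{Conclusions}

Under the boundedness conditions (H1), we have obtained necessary conditions with an absolutely continuous adjoint arc from a Lipschitz
estimate on the Hamiltonian, in place of a constraint qualification. For a strong local minimum the estimate concerns only the maximized
Hamiltonian. For weaker notions of local minimum it must also respect the gauge that defines the neighborhood. The WBCQ with calmness is one
way to verify it. The Euler inclusion holds at the optimal control in the normal case and at pure controls. In the remaining case it holds in
the averaged form (\ref{Erel}), and Example \ref{excounter} shows that it can fail at the optimal control itself.

\end{document}
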